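# Global Classification of Rhythms in Neuronal Networks with Delayed Global Inhibition and Brief Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical excitable relaxation oscillators that excite one inhibitory cell and fire by rebound from its delayed inhibition. We assume step-function synapses, excitability under every constant input, a slow equation for the inhibitory cell that saturates in the active phase, and explicit inequalities on the durations and speeds of the phases. In particular, excitatory spikes are brief. In the singular limit we prove that every solution tends to rest or to a periodic solution, for every $N$ and every delay. Outside at most $N$ exceptional delays, almost every state loses all but at most one of the pulses circulating in the delay loop. It then tends to rest or to one of finitely many synchronous or clustered rhythms, which we list. If a resting cell rebounds from a full-length pulse, synchrony is the only such rhythm beyond a delay threshold independent of $N$, although the transients can be exponentially long in the delay. For fixed $N$ and a non-exceptional delay, the classification holds for the delay differential equations with probability tending to one as the ratio of time scales tends to zero.

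## 1. Introduction

Neurons that share a source of inhibition may fire in unison, or may split into clusters that take turns. Both patterns occur in models of thalamic sleep rhythms, where relay cells fire on release from inhibition and then excite the reticular cells that inhibit them [16, 17]. Signals need time to travel around this loop. We ask which rhythm the network selects, as a function of that delay, when it starts far from every rhythm.

Geometric singular perturbation methods have given local answers. Rubin and Terman [16, 17] found existence and stability conditions for synchronous and clustered solutions in networks with slow synaptic variables. Chik, Coombes and Wang [5] studied clustering through rebound, and delays between intrinsically oscillating relaxation oscillators were treated in [3]. Ryu and Campbell [18] introduced the model used here, with excitable cells and explicit delays. They constructed synchronous singular solutions, gave a compression argument for their local stability, and left clustered patterns for future work. Results on clusters under weak delayed coupling [2], and on global synchrony under pulse coupling [4], concern cells that oscillate on their own.

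There is reason to expect that no simple global answer exists. A long delay line can hold many pulses, and every periodic solution reappears at larger delays [21]. In recurrent neural loops and other systems with delayed pulsatile feedback, many of the resulting patterns are stable [8, 10, 12, 20].

We show that a class of globally inhibitory networks behaves differently. The hypotheses, (A1)–(A5) below, give a quantitative version of the regime in which the inhibitory cell has the longer active phase, together with saturation, refractoriness and compression conditions. Under them we prove the following, first for singular solutions.

1. Several pulses can circulate forever only if they become exactly equally spaced after finitely many spikes (Theorem 3.1).
2. Outside at most $N$ delays, almost every state tends to rest or to a rhythm with one pulse. In these rhythms each excitatory cell fires on every $q$th or every $(q+1)$th cycle, where $q$ depends on the delay but not on $N$ (Theorems 3.2 and 3.3).
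3. If a resting cell rebounds from a full-length pulse, two delay thresholds determine when synchrony exists and when it is the only rhythm (Corollary 3.1).
4. For fixed $N$ and a non-exceptional delay, the full equations obey the same classification outside a set of initial states whose probability tends to zero with the singular parameter (Theorem 3.4).

Here "almost every" refers to Lebesgue measure on a finite-dimensional state space, which every singular solution enters unless it tends to rest. The conclusion resembles the rarity of rapid oscillations in scalar equations with monotone negative feedback [14], although the method is different.

Two difficulties arise. The first is to control pulse trains far from periodic ones. We find that their intervals satisfy a maximum principle backward in time. The second is that instability does not imply a small basin: unstable orbits of delayed pulse-coupled networks can attract open sets [1]. We must therefore show that the loss of a pulse cannot send a set of positive measure onto an unstable train.

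Section 2 presents the model and hypotheses. Section 3 contains the results and proofs, Section 4 gives explicit examples, and Section 5 discusses the scope of the results.

## 2. The Models

### 2.1. Single cells

We write the model of [18] in slow time, with $0<\epsilon\ll1$. An excitatory $E$-cell with input $s\in[0,1]$ obeys

$$\epsilon x'=F(x,y,s):=f(x,y)-g_{inh}\,s\,(x-x_{inh}),\qquad y'=g(x,y).\tag{1}$$

The inhibitory $J$-cell with input $\sigma\in[0,1]$ obeys

$$\epsilon x'=F_J(x,y,\sigma):=f_J(x,y)-g_{exc}\,\sigma\,(x-x_{exc}),\qquad y'=g_J(x,y).\tag{2}$$

The functions are smooth, the conductances are positive, and $x_{inh}<x<x_{exc}$ in the part of the plane that we use. Thus inhibition raises the $x$-nullcline and excitation lowers it. Fix a synaptic threshold $\theta$.

**(A1) Shape.** For each constant input, the $x$-nullcline is a cubic-shaped graph over $x$. It has a nondegenerate maximum, the left knee, in $x<\theta$, and a nondegenerate minimum, the right knee, in $x>\theta$. It has no other critical point. Also $\partial_yf>0$, $\partial_yg<0$ and $\partial_xg\le0$, the last strictly for $x<\theta$. The same holds for $J$.

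Let $x=\Phi_L(y,s)$ and $x=\Phi_R(y,s)$ be the outer branches, and let $y_L(s)$ and $y_R(s)$ be the heights of the knees. Put $G_{L}(y,s)=g(\Phi_{L}(y,s),y)$ and define $G_R$ likewise. A superscript $J$ marks the corresponding objects for (2). By (A1), all these slow vector fields have negative $y$-derivative. Moreover, $G_L(y,1)>G_L(y,0)$, and $G_L^J$ is strictly decreasing in $\sigma$.

**(A2) Excitability.** For each constant input, each cell has a fixed point on its left branch, at a height $y_F(s)$ or $y_F^J(\sigma)$ strictly below the knee. Its slow vector field is negative on the closed right branch. Further,

$$y_R(0)<y_F(0)<y_L(0)<y_F(1),\qquad y_R^J(0)<y_L^J(1)<y_F^J(0).$$

**(A3) Saturation.** To the right of the right knee for $\sigma=0$, the function $g_J$ does not depend on $x$.

Write $\ell=y_L(0)$ for the rebound threshold, and $\varphi^s_t$ for the flow of $y'=G_L(y,s)$. The durations of active phases that start at height $y$ without input are

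$$B(y)=\int_{y_R(0)}^y\frac{dw}{|G_R(w,0)|},\qquad A(y)=\int_{y_R^J(0)}^y\frac{dw}{|G_R^J(w,0)|}.$$

Let $Y$ be the maximal solution of $Y'=G_L^J(Y,0)$ with $Y(0)=y_R^J(0)$. It increases to $y_F^J(0)$. After recovering for a time $r$, the $J$-cell produces a spike of length

$$\alpha(r)=A(Y(r)),\qquad \alpha'(r)>0.$$

This is a restitution curve, as in models of cardiac reentry [6]. Define $b$, $r_0$, $a_0$ and $a_\infty$ by

$$b=B(y_F(1)),\qquad Y(r_0)=y_L^J(1),\qquad a_0=\alpha(r_0),\qquad a_\infty=A(y_F^J(0)).$$

Thus $b$ bounds the length of an uninhibited $E$-spike, $r_0$ is the refractory period of $J$, and $\alpha$ maps $(r_0,\infty)$ onto $(a_0,a_\infty)$.

**(A4) Durations.** $b<\min(a_0,r_0)$ and $a_\infty<a_0+r_0$.

**(A5) Compression.** $G_L(y_R(0),0)\le|G_R(\ell,0)|$.

The last hypothesis compares speeds on the two branches, in the manner of [19].

### 2.2. Synaptic coupling and network architecture

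There are $N$ identical $E$-cells $(x_i,y_i)$ and one $J$-cell $(x_J,y_J)$. Inhibition is delayed by $\tau_J$ and excitation by $\tau_E$, both measured in slow time. As in the analysis of [18], the synapses are given by the Heaviside function $H$.

Shifting the time of the $E$-cells by $\tau_E$, a standard device [13], leaves only the total delay $\tau=\tau_E+\tau_J>0$. The network is then (1)–(2) with

$$s(t)=H(x_J(t-\tau)-\theta),\qquad \sigma(t)=\frac1N\sum_{i=1}^NH(x_i(t)-\theta).\tag{3}$$

Initial data are prescribed after this shift. They consist of the positions of the cells and the function $s$ on the next $\tau$ units of time.

In a *singular solution*, each cell is either silent or active, and follows the slow flow on the left or right branch of its current nullcline. An active cell jumps down as soon as it is at or below the current right knee. A silent cell jumps up, or *fires*, as soon as it is strictly above the current left knee. Jumps preserve $y$. We allow any initial $s$ with finitely many switches, and any positions on the branches in the forward invariant range

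$$y_R(0)\le y_i<y_F(1),\qquad y_J\le y_F^J(0).$$

A *pulse* is a maximal interval on which $s=1$. It begins with an *onset* and ends with a *release*, and successive pulses are separated by *gaps*. The $E$-cells that fire at a release form a *volley*.

**Remark 2.1.** By (A2), no cell reaches its left knee under constant input. Hence an $E$-cell fires only at a release, and it does so exactly when it is silent with $y_i>\ell$. The $J$-cell fires only at the start of a volley.

## 3. Model Analysis

Hypotheses (A1)–(A5) are in force throughout this section. We first reduce the singular dynamics to a map. We then treat several pulses and one pulse in turn, combine the two cases, and pass to $\epsilon>0$.

### 3.1. Reduction to a map

Consider a release $\rho_1$ just before which all cells are silent. List the switches already in the delay line as

$$\rho_1<\omega_1<\rho_2<\dots<\omega_{m-1}<\rho_m<\rho_1+\tau,$$

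where the $\rho_j$ are releases and the $\omega_j$ are onsets. Define $z$ by $y_J=Y(\rho_1-z)$.

A *state with $m$ pulses* consists of these switching times, $z$, and the heights $y_i\in(y_R(0),y_F(1))$, subject to

$$\omega_j-\rho_j>r_0,\qquad \rho_{j+1}-\omega_j>a_0,\qquad z\ge\rho_m-\tau.\tag{4}$$

These states form a set $X_m\subset\mathbb R^{2m+N}$. Let $X$ be the disjoint union of the $X_m$, $m\ge1$, with Lebesgue measure on each.

For $\gamma>r_0$ and $a>a_0$, define

$$\Psi(y;\gamma,a)=\begin{cases}\varphi^1_a\big(\varphi^0_\gamma(y)\big),&y\le\ell,\\[2pt] \varphi^1_a\big(\varphi^0_{\gamma-B(y)}(y_R(0))\big),&y>\ell.\end{cases}$$

The first branch is strictly increasing. The second is strictly decreasing and lies entirely below the first. In particular, $\Psi$ is injective in $y$.

**Lemma 3.1.** *Every singular solution tends to rest or enters $X$. Given a state in $X_m$, let $r=\rho_1-z$, and let $k$ be the number of cells with $y_i>\ell$. The next state is obtained by deleting $\rho_1$ and $\omega_1$ after the following changes.*

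*(S) Success. If $Y(r)>y_L^J(k/N)$, then $J$ fires, and*

$$\omega_m=\rho_1+\tau,\qquad z^+=\rho_1+\alpha(r),\qquad \rho_{m+1}=z^++\tau.\tag{5}$$

*(F) Failure. Otherwise no pulse is added, and $z^+\ge z$. If $m=1$, the solution tends to rest.*

*Whenever there is a next release, the next state lies in $X$ and $y_i^+=\Psi(y_i;\omega_1-\rho_1,\rho_2-\omega_1)$.*

*Proof.* If $J$ fires finitely often, both inputs eventually vanish and the solution tends to rest. Suppose that it fires infinitely often.

A complete active phase of $J$ starts above $y_L^J(1)$ and ends at or below $y_R^J(0)$. By (A3) it lasts longer than $a_0$. A complete silent phase crosses the same interval upward, and excitation only slows this recovery, so it lasts longer than $r_0$. The first two inequalities in (4) therefore hold at all late times.

Since $b<r_0$, all $E$-cells are then silent at each onset, and they stay silent until the release. Each volley lasts less than $b<a_0$, and releases are more than $a_0+r_0>a_\infty$ apart. Hence a $J$-spike triggered at a release outlasts the volley, and it ends at $y_R^J(0)$ before the next release. At late releases all cells are therefore silent. The last jump down of $J$ occurred at time $\rho_m-\tau$, so $z\ge\rho_m-\tau$.

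The same observations, applied to a state in $X$, give the stated formulas. In a success $r>r_0$, so the new pulse has length $\alpha(r)>a_0$. The new gap has length $\rho_1+\tau-\rho_m\ge r>r_0$. Thus (4) is preserved. ∎

We call this transition a *step*. Convergence of singular solutions to a periodic solution will mean convergence of the successive states, up to time translation. Since $r\le\tau$, every step fails when $\tau\le r_0$.

A step has a *tie* if some $y_i=\ell$, or if $Y(r)=y_L^J(j/N)$ for some $1\le j\le N$. A delay is *exceptional* if $Y(\tau)=y_L^J(j/N)$ for some such $j$. There are at most $N$ exceptional delays.

### 3.2. Dynamics with several pulses

**Theorem 3.1.** *Every singular solution does one of the following.*

*(i) It tends to rest.*

*(ii) After finitely many steps it has one pulse, and every step succeeds with $r=\tau$.*

*(iii) After finitely many steps it has $m\ge2$ pulses, and every step succeeds with $r=r^{(m)}$, the unique solution of*

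$$r+(m-1)\big(r+\alpha(r)\big)=\tau.\tag{6}$$

*Proof.* The number of pulses never increases, and it drops at each failure. Unless (i) holds, it is eventually a constant $m\ge1$ and all steps succeed. Number the steps from the second of these successes onward, with release times $\rho_n$ and recovery times $r_n\in(r_0,\tau]$. By (5),

$$r_n=\rho_n+\tau-\rho_{n+m-1},\qquad \rho_{n+m}=\rho_n+\tau+\alpha(r_n).$$

For $m=1$ this is (ii). For $m\ge2$, eliminating the release times gives

$$r_{n+m}=r_n+\alpha(r_n)-\alpha(r_{n+m-1}).\tag{7}$$

On $[r_0,\tau]$ the derivative $\alpha'$ lies between two positive constants. By the mean value theorem, there is $p>0$ such that

$$r_n=p_n\,r_{n+m-1}+(1-p_n)\,r_{n+m},\qquad p\le p_n\le1-p.\tag{8}$$

Let $M_n$ and $\mu_n$ be the maximum and minimum of $r_n,\dots,r_{n+m-1}$. By (8), $M_n$ is nondecreasing and $\mu_n$ is nonincreasing. Their limits are $M=\sup r_n$ and $\mu=\inf r_n$.

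Equation (8) also gives $M-r_j\ge p\,(M-r_{j'})$ whenever $j'-j$ is $m-1$ or $m$. For $0\le i<m$ we have

$$m^2-i=i(m-1)+(m-i)m.$$

So each index $n+i$ leads to $n+m^2$ in exactly $m$ such moves. The same argument applies to $r_j-\mu$, and we obtain

$$M-M_n\ge p^m(M-r_{n+m^2}),\qquad \mu_n-\mu\ge p^m(r_{n+m^2}-\mu).$$

Adding these inequalities and letting $n\to\infty$ yields $M=\mu$. Hence $r_n$ is constant. Since $\rho_{n+m}-\rho_{n+m-1}=r_n+\alpha(r_n)$, the constant satisfies (6). ∎

**Remark 3.1.** A pulse that follows a shorter gap is itself shorter. Rebound is triggered by the end of a pulse, so this pulse completes the loop sooner and gains on its predecessor. Related firing-time maps appear in [8, 10, 12]. Linearizing (7) gives the polynomial $\lambda^m-\gamma\lambda^{m-1}-1+\gamma$ of [12], but with $\gamma=-\alpha'(r^{(m)})<0$, whereas $\gamma>0$ there.

### 3.3. Dynamics with one pulse

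In case (ii), every $E$-cell eventually iterates the same map

$$P_\tau(y)=\Psi(y;\tau,\alpha(\tau)),\qquad y_R(0)\le y\le y_F(1).$$

Denote its increasing branch by $L_\tau$, and its decreasing branch, extended continuously to $\ell$, by $R_\tau$. We often drop the subscript. Maps of this shape are familiar from period-incrementing bifurcations [9]. We give a direct proof of what we need.

**Theorem 3.2.** *Let $\tau>r_0$. If $L(\ell)\le\ell$, then $P\le\ell$ everywhere.*

*If $L(\ell)>\ell$, then $P$ has one or two cycles that avoid $\ell$. Each has exactly one point above $\ell$, and if there are two, their periods are consecutive integers. Every orbit that avoids $\ell$ converges exponentially to one of these cycles, and every orbit is asymptotically periodic.*

*Proof.* The first claim holds because $L(\ell)$ is the maximum of $P$.

Both branches have a Lipschitz constant $\kappa<1$. Indeed, $\varphi^0_t$ is nonexpanding, and $\varphi^1_a$ is a uniform contraction for $a\ge a_0$. The map $y\mapsto\varphi^0_{\tau-B(y)}(y_R(0))$ has slope of modulus at most $G_L(y_R(0),0)/|G_R(\ell,0)|$, which is at most $1$ by (A5).

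Suppose that $d=L(\ell)-\ell>0$, and put $K=[\ell,\ell+d]$. By contraction, $L(y)\ge y+d$ for $y\le\ell$. Hence every orbit that avoids $\ell$ enters the interior of $K$. Also, the points $\ell,L^{-1}(\ell),L^{-2}(\ell),\dots$, as far as they exist, are at least $d$ apart. Since $R(K)$ is shorter than $d$, at most one point $c\in K$ is sent by $R$ to one of them.

On each component of $(\ell,\ell+d)\setminus\{c\}$, the first return to $\{y>\ell\}$ is $Q=L^n\circ R$, with $n\ge0$ constant. This map extends to the closure of the component as a strictly decreasing contraction with values in $K$.

**Case 1: there is one component.** Then $Q$ maps $K$ into itself.

**Case 2: there are two components.** Let $L^n(R(c))=\ell$. The return time is $n+1$ to the left of $c$ and $n+2$ to the right, and

$$Q(c-)=\ell,\qquad Q(c+)=\ell+d.$$

By contraction, the left branch of $Q$ maps $[\ell,c]$ into itself, and the right branch maps $[c,\ell+d]$ into itself.

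A strictly decreasing contraction of a closed interval into itself preserves the interior. It has a unique fixed point, which is interior and attracts exponentially. This proves the claims about cycles and about orbits that avoid $\ell$. Finally, an orbit that meets $\ell$ twice is eventually periodic, and one that meets it once has a tail that avoids it. ∎

For $\tau>r_0$, let $k(\tau)$ be the least $k$ with $Y(\tau)>y_L^J(k/N)$. A **rhythm** is a one-pulse periodic solution, with $r=\tau$, in which every $y_i$ lies on a cycle of Theorem 3.2 that avoids $\ell$ and every volley contains at least $k(\tau)$ cells. Cells that occupy the same point form a *cluster*.

This definition lists the rhythms explicitly. Suppose there is one cycle, of period $q$, whose points carry $n_1,\dots,n_q$ cells. The condition is then $\min n_i\ge k(\tau)$. If a second cycle, of period $q+1$, carries $n'_1,\dots,n'_{q+1}$ cells, the condition is

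$$\min_i n_i+\min_j n'_j\ge k(\tau),$$

because the two periods are coprime. Empty points are allowed. There are finitely many rhythms, each has at most $2q+1$ clusters, and in each the $J$-cell has period $\tau+\alpha(\tau)$.

### 3.4. Global classification

**Theorem 3.3.** *Assume (A1)–(A5), and let $N\ge1$ and $\tau>0$.*

*(i) Every singular solution tends to rest or to a periodic solution. If $\tau\le r_0$, it tends to rest.*

*(ii) Suppose $\tau>r_0$ is not exceptional. Then every rhythm attracts a neighborhood of its states. There is a relatively open set $\mathcal G\subset X$ of full measure whose solutions have no ties and either tend to rest or converge exponentially to a rhythm.*

*Proof.* In cases (ii) and (iii) of Theorem 3.1, the $E$-cells eventually iterate $P_\tau$ or $P_{r^{(m)}}$. The volleys are nonempty, so the second alternative of Theorem 3.2 applies. This proves (i).

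Each rhythm attracts a neighborhood. Indeed, it has no ties, one success resets $r$ to $\tau$, and $P$ contracts near its cycles.

Let $\mathcal G$ consist of the states whose solutions have no tie and do not fall under Theorem 3.1(iii). If such a solution does not tend to rest, each $y_i$ converges to a cycle that avoids $\ell$. Its volleys eventually agree with those of the limit, which is therefore a rhythm. Steps without ties are continuous, so $\mathcal G$ is open. It remains to show that its complement is null.

Discard the boundary of $X$ and the states in which two of the $y_i$ coincide. As $\Psi$ is injective, the $y_i$ then remain distinct. Fix an initial state whose first $n$ steps have no tie and leave at least one pulse. Near it, the state after $n$ steps is a smooth function of the initial state. A *variation* will mean a tangent vector at the initial state, and $\delta$ will denote the induced derivative of a later quantity.

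In the current state, replace $y_i$ by the coordinate

$$u_i=\rho_1-\int_\ell^{y_i}\frac{dw}{G_L(w,1)}.$$

Since inhibition is on between $\omega_1$ and $\rho_2$, the next value is

$$u_i^+=\omega_1-\int_\ell^{y_i(\omega_1)}\frac{dw}{G_L(w,1)}.\tag{9}$$

It depends only on $u_i$, $\rho_1$ and $\omega_1$, and $\partial u_i^+/\partial u_i\ne0$.

We claim that the following hold after any number of steps without ties.

- **(a)** Every vector $(\delta u_i)\in\mathbb R^N$ is realized by a variation that fixes $z$ and all current switching times.
- **(b)** For each $j<m$ there is a variation $v_j$ with $\delta\rho_j>0$ and $\delta\omega_j>0$ that fixes $z$ and all switching times after $\omega_j$.
- **(c)** Either $z=\rho_m-\tau$, or some variation has $\delta z\ne\delta\rho_m$.

Initially all coordinates are free, so the claim holds. We check that each kind of step preserves it.

**Case 1: success.** Property (a) follows from (5) and (9), and (c) follows from (5). For $m=1$, property (b) is empty, so let $m\ge2$.

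For $2\le j<m$, add a multiple of $v_1$ to $v_j$ to make $\delta\rho_1=0$. This does not affect $z$ or the times from $\rho_2$ to $\rho_m$. By (5), the resulting variation fixes the new switching times and $z^+$.

For $j=m$, start from time translation, which gives every time the derivative $1$. Add a multiple of $v_1$ to make $\delta\rho_1=\alpha'(r)/(1+\alpha'(r))$. Then $\delta\rho_m=\delta z=1$ and $\delta\omega_m>0$, while

$$\delta\rho_{m+1}=\delta z^+=(1+\alpha'(r))\,\delta\rho_1-\alpha'(r)=0.$$

This proves (b).

**Case 2: failure with an empty volley, $m\ge2$.** Here $z^+=z$, and the same variations serve.

**Case 3: failure with a nonempty volley, $m\ge2$.** The firing cells jump down at the distinct times $e_i=\rho_1+B(y_i)$. The value $z^+$ is a smooth function of $z$, $\rho_1$ and the $e_i$. Since $G_L^J$ is strictly decreasing in $\sigma$,

$$\frac{\partial z^+}{\partial\rho_1}<0,\qquad \frac{\partial z^+}{\partial e_i}>0.\tag{10}$$

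For a firing cell, $y_i(\omega_1)=\varphi^0_{\omega_1-e_i}(y_R(0))$. So (9) gives

$$\delta u_i^+=(1-c_i)\,\delta\omega_1+c_i\,\delta e_i,\qquad c_i=\frac{G_L(y_i(\omega_1),0)}{G_L(y_i(\omega_1),1)}\in(0,1).\tag{11}$$

Using (a), modify $v_1$ to a variation $v^*$ with $\delta u_i^+=0$ for every cell. It still has $\delta\rho_1>0$, $\delta\omega_1>0$ and $\delta z=0$. By (11), every $\delta e_i$ is negative. By (10), $\delta z^+<0$.

Thus $v^*$ moves $z^+$ and no other coordinate of the next state. This gives (c). Adding suitable multiples of $v^*$ to the old variations gives (a) and (b). The claim is proved.

By (a), each function $u_i-\rho_1$ has nonzero differential, and its zeros are the ties $y_i=\ell$. If $m\ge2$, the variation $v_1$ shows that $r=\rho_1-z$ has nonzero differential. If $m=1$, then by (c) the same is true unless $r=\tau$, and $r=\tau$ causes no tie because $\tau$ is not exceptional.

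Consider the initial states that have no tie in the first $n$ steps, but at the next step have a tie, or have $m\ge2$ and $r=r^{(m)}$. We have shown that they lie locally in finitely many hypersurfaces. Apart from the discarded states, the complement of $\mathcal G$ lies in the union of these null sets over $n$. ∎

We now single out synchrony. The condition

$$\varphi^1_{a_\infty}(y_F(0))>\ell\tag{12}$$

says that a resting $E$-cell rebounds from a pulse of full length.

**Corollary 3.1.** *Assume also (12). There are thresholds $r_0\le\tau_1\le\tau_2<\infty$, independent of $N$, such that the following hold for non-exceptional $\tau>r_0$.*

*(i) A synchronous rhythm exists if and only if $\tau>\tau_1$, and it is then unique.*

*(ii) For $\tau_1<\tau<\tau_2$, nonsynchronous rhythms exist if and only if $k(\tau)<N$.*

*(iii) For $\tau>\tau_2$, almost every state tends to rest or to the synchronous rhythm.*

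*Proof.* A synchronous rhythm corresponds to a fixed point of $R$ above $\ell$. This exists exactly when $R(\ell)>\ell$. In that case, the proof of Theorem 3.2 shows that there is a second cycle, of period two, exactly when $R(L(\ell))<\ell$. Placing one cell on the second cycle and the rest at the fixed point gives a rhythm if $k(\tau)<N$. If $k(\tau)=N$, every cell must fire at every release.

It remains to examine the dependence on $\tau$. Put $w=L_\tau(\ell)$. The uninhibited flow moves upward from $y_R(0)$ and downward from $\ell$. Therefore

$$\partial_\tau R_\tau(y)>\alpha'(\tau)\,G_L(R_\tau(y),1)>0,\qquad \frac{dw}{d\tau}<\alpha'(\tau)\,G_L(w,1).$$

So $R_\tau(\ell)$ is strictly increasing. Where it exceeds $\ell$, we have $w>\ell$, $R_\tau(w)<w$ and $-1<\partial_yR_\tau<0$. Hence

$$\frac{d}{d\tau}R_\tau(w)>\alpha'(\tau)\big[G_L(R_\tau(w),1)-G_L(w,1)\big]>0.$$

As $\tau\to\infty$, $R_\tau$ tends uniformly to the left side of (12). We may therefore take

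$$\tau_1=\inf\{\tau>r_0:R_\tau(\ell)>\ell\},\qquad \tau_2=\inf\{\tau>\tau_1:R_\tau(L_\tau(\ell))>\ell\}.\qquad∎$$

**Remark 3.2.** Under (12), a synchronous train of $m$ pulses exists whenever $r^{(m)}>\tau_1$. It is the reappearance [21] of the synchronous rhythm for the delay $r^{(m)}$. The number of these periodic solutions grows linearly with $\tau$, but for non-exceptional $\tau$ their basins are all null.

Surplus pulses can nevertheless survive for a long time. Let $\lambda=-\partial_yG_L^J(y_F^J(0),0)>0$.

**Proposition 3.1.** *Assume also (12). There are constants $\bar r$ and $C$, independent of $N$ and $\tau$, with the following property. Suppose that a two-pulse state has $z=\rho_2-\tau$, and that its first two steps succeed with $r_1\ge\bar r$ and $r_2\ge r_1+1$. Then the number of steps before the first failure lies between $C^{-1}e^{\lambda r_1}$ and $Ce^{\lambda r_1}$.*

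*Proof.* The fixed point $y_F^J(0)$ is hyperbolic, so $\alpha'(r)$ lies between two positive multiples of $e^{-\lambda r}$ for $r\ge r_0$.

Until a failure occurs, (7) shows that the odd terms $r_n$ decrease and the even terms increase. For odd $n$,

$$\alpha(r_n+1)-\alpha(r_n)\le r_n-r_{n+2}\le a_\infty-\alpha(r_n).$$

Both bounds are comparable to $e^{-\lambda r_n}$. Thus $e^{\lambda r_n}$ falls by at least a positive constant every two steps. Success requires $r_n>r_0$, which gives the upper bound.

By (12), we can choose $\bar r>r_0+a_\infty+1$ so that $P_r>\ell$ everywhere for $r\ge\bar r-1$. The heights at step $n+2$ are values of $P_{r_n}$, and $r_{n+2}>r_n-a_\infty$. So that step has a full volley and succeeds whenever $r_n\ge\bar r-1$. No failure occurs before the odd terms have fallen by $1$, and this takes at least a constant times $e^{\lambda r_1}$ steps. ∎

Since $r_1+\alpha(r_1)+r_2=\tau$, the value of $r_1$ can be as large as $\tau/2-O(1)$.

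### 3.5. Dynamics for positive $\epsilon$

A state $\xi\in X$ defines initial data for (1)–(3) at time $\rho_1$. We place $E_i$ at $(\Phi_L(y_i,1),y_i)$ and $J$ at $(\Phi_L^J(y_J,0),y_J)$. Data at a release are *$\eta$-close* to $\xi$ if they have the same number of pending switches, and all switching times and positions differ from those of $\xi$ by less than $\eta$.

**Theorem 3.4.** *Assume (A1)–(A5). Fix $N$ and a non-exceptional $\tau>r_0$.*

*(i) For small $\epsilon$, each rhythm continues to a periodic solution of (1)–(3) that attracts nearby data exponentially. It has the same firing pattern, and cells of one cluster have identical trajectories.*

*(ii) For each compact $\mathcal K\subset\mathcal G$ there are $\eta,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$, and take data $\eta$-close to some $\xi\in\mathcal K$. If the singular solution of $\xi$ tends to rest, the true solution converges to the equilibrium. Otherwise it converges to the continuation of the limiting rhythm.*

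*In particular, for any absolutely continuous probability distribution on $X$, the probability of converging to the equilibrium or to one of these finitely many periodic solutions tends to $1$ as $\epsilon\to0$.*

*Proof.* We use Lemma A.1 of the Appendix, which describes one cell under constant input.

**Step 1: true solutions follow each step without a tie.** Take data $\eta$-close to a state without a tie, and let $\epsilon,\eta\to0$.

By Lemma A.1, an $E$-cell with $y_i<\ell$ does not cross $\theta$ during the gap. A cell with $y_i>\ell$ crosses upward once, within time $O(\epsilon)$, and downward once, at $\rho_1+B(y_i)+o(1)$. At the next onset, each cell lies in the fast basin of the inhibited left branch, so the lemma applies again.

The switches of $\sigma$ thus come in finitely many groups of duration $o(1)$, during which $y_J$ changes by $o(1)$. Lemma A.1 governs $J$ between groups. Within a group, the monotonicity of $F_J$ in $\sigma$ gives three facts.

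- If $y_J<y_L^J(\bar\sigma)$, a slight enlargement of $[\Phi_L^J(y_J,0),\Phi_L^J(y_J,\bar\sigma)]$ traps $x_J$ while $\sigma\le\bar\sigma$. It lies in the fast basin of each corresponding left branch.
- If $y_J>y_L^J(\bar\sigma)$ and $\sigma\ge\bar\sigma$, then $F_J>0$ for $x\le\theta$, and the right branch is the only fast equilibrium.
- If $y_J>y_R^J(0)$, a slight enlargement of $[\Phi_R^J(y_J,0),\Phi_R^J(y_J,1)]$ traps $x_J$ for all $\sigma$. It lies in the fast basin of each right branch.

In a failure, $J$ therefore does not cross $\theta$. In a success it crosses upward exactly once, transversally and within time $O(\epsilon)$. It stays active through the volley, and crosses downward once, at $\rho_1+\alpha(r)+o(1)$.

The data at the next release consequently converge to the next singular state. If the last pulse has been lost, each cell follows its attracting slow manifold to its fixed point.

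**Step 2: the return map near a rhythm.** Put the release at $t=0$, so that $s=0$ on $(0,\tau)$. The data are then just the positions $p\in\mathbb R^{2N+2}$. Let $\Pi_\epsilon(p)$ be the positions at the next release. Its singular limit $\Pi_0$ is

$$y_i^+=\Psi(y_i;\tau,A(y_J)),\qquad y_J^+=Y(\tau),\qquad x_i^+=\Phi_L(y_i^+,1),\qquad x_J^+=\Phi_L^J(Y(\tau),0).$$

We show that $\Pi_\epsilon-\Pi_0\to0$ in Lipschitz norm near each state of the rhythm. Uniform convergence follows from Step 1.

Let $T_\uparrow$ and $T_\downarrow$ be the times at which $J$ crosses $\theta$. Each $E$-cell flows for time $\tau+T_\uparrow$ with $s=0$, and then for time $T_\downarrow-T_\uparrow$ with $s=1$. By Lemma A.1, it suffices to show that three functions of $p$ have Lipschitz constants tending to zero: $T_\uparrow$, $T_\downarrow-A(y_J)$, and the position of $J$ at time $T_\downarrow+\tau$.

Choose a fixed $S$ so large that by time $\epsilon S$ all upward crossings have occurred and $J$ is in the last trapping interval above. In fast time, this is a regular perturbation problem on $[0,S]$ with transversal crossings. By Gronwall's inequality, its crossing times and its final point are uniformly Lipschitz in $p$. Hence $T_\uparrow$ and $y_J(\epsilon S)-y_J(0)$ have Lipschitz constants $O(\epsilon)$.

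Choose $y^*>y_R^J(0)$ so close to the knee that $J$ reaches it a fixed positive time after the volley has ended. By (A3), $y_J$ obeys an autonomous scalar equation from time $\epsilon S$ until then. It reaches $y^*$ at

$$t^*=\epsilon S+A(y_J(\epsilon S))-A(y^*).$$

On this segment, use $y_J$ as the independent variable in the equation for $x_J$. That scalar equation depends on $p$ only through its starting point and the locations of the switches of $\sigma$. These are uniformly Lipschitz in $p$, the latter by Lemma A.1.

Moving a switch changes $x_J$ at a rate $O(1/\epsilon)$. Such a change grows by at most $e^{o(1/\epsilon)}$, because $\int(\partial_xF_J)_+\,dt\to0$ along the segment. During the final interval with $\sigma=0$, it contracts by $e^{-c/\epsilon}$ for some $c>0$. So $x_J(t^*)$ has an exponentially small Lipschitz constant.

From $t^*$ until the next release, $\sigma=0$. By estimate (13) of the Appendix, $T_\downarrow-t^*$ and the final position of $J$ also have exponentially small Lipschitz constants. This proves the convergence.

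**Step 3: contraction.** The map $\Pi_0$ does not depend on the $x$-coordinates, and $y_J^+$ is constant. Also $|\partial y_i^+/\partial y_i|\le\kappa<1$. For large $\Lambda$, it is therefore a contraction near each state of the rhythm in the norm

$$\max\{\Lambda|y_J|,\ |y_i|,\ |x_i|/\Lambda,\ |x_J|/\Lambda\}.$$

Take balls of a fixed small radius about these states. For small $\epsilon$, $\Pi_\epsilon$ maps each ball into the next and is a contraction. This gives a unique periodic orbit in the balls, which attracts them exponentially. By uniqueness, it is invariant under permutations within each cluster. This proves (i).

The singular solution of any $\xi\in\mathcal G$ loses its last pulse, or enters the interior of such a ball, after finitely many steps. By Step 1, true solutions from a neighborhood of $\xi$ do the same for all small $\epsilon$. A finite cover of $\mathcal K$ gives (ii). The last assertion follows because compact subsets of $\mathcal G$ have probability arbitrarily close to $1$. ∎

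## 4. A Simple Model

We verify the hypotheses for two variants of the simple model in [18]. Take

$$f=f_J=3x-x^3+y,\quad g_J=h(x)-y,\quad g_{inh}=1,\quad g_{exc}=\tfrac12,\quad x_{exc}=-x_{inh}=3,\quad\theta=-\tfrac12.$$

Here $h(x)=-5\tanh(10(x+1.1))$ for $x\le0$, continued as a smooth nonincreasing function equal to $-5$ for $x\ge\frac12$. In both examples, $g$ is a positive multiple of $h(x)-y$ for $x\le0$.

Without input, the knees have heights $\pm2$. Also $y_L(1)<4.1$ and

$$y_L^J(\sigma)=2(1-\sigma/6)^{3/2}-\tfrac32\sigma,\qquad \beta:=y_L^J(1)\in(0,0.03).$$

We have $h<0$ at every left knee. Evaluation at $x=-1.17$ gives $1.9<y_F(0)=y_F^J(0)<2$. On the inhibited left branch, $h>4.99$ for $y\le2$, so $y_F(1)>2$. These facts give (A1)–(A3) for both choices of $g$ below. Moreover,

$$a_0=\ln\frac{5+\beta}{3}>0.51,\qquad a_\infty-a_0<\ln\frac7{5+\beta}<\ln\frac75<\ln\frac7{5-\beta}\le r_0.$$

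So (A4) holds whenever $b<0.33$.

### 4.1. Fast recovery of the $E$-cells

Let $g=4(h(x)-y)$. Then $b<\frac14\ln(9.1/3)<0.28$. Hypothesis (A5) holds because $G_L(-2,0)<28=|G_R(2,0)|$.

Under inhibition, a cell climbs from $-2$ to $\ell=2$ in less than $\frac14\ln(6.99/2.99)<a_0$. Thus (12) holds and $\tau_1=\tau_2=r_0$. For every $N$ and every non-exceptional $\tau>r_0$, almost every singular state tends to rest or to synchrony.

### 4.2. Slow recovery of the $E$-cells

Let $g=(h(x)-y)/10-20\chi(x)$, where $\chi$ is smooth and nondecreasing, equals $0$ for $x\le0$, and equals $1$ for $x\ge\frac12$. Then $b<6.1/20$, and (A5) holds.

On the unexcited left branch of $J$, we have $h>4.8$ for $y\le1.7$. This gives $Y(1)>1.7>y_L^J(1/5)$ and $\alpha(1)>0.8$. For $\tau\ge1$, one fifth of the population therefore suffices to fire $J$. An inhibited $E$-cell below $\ell$ rises at speed greater than $0.29$, so $L_\tau(\ell)>\ell$ for $\tau\ge1$, and (12) holds.

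At $\tau=1$, a cycle of $J$ lasts less than $1.85$, while an $E$-cell needs more than $10\ln(7/3)>8.4$ to recover. Every cycle of $P_1$ thus has period at least $5$. For large $\tau$, the only period is $1$.

For each $q$, the delays at which $P_\tau$ has a $q$-cycle avoiding $\ell$ form an open set. By Theorem 3.2, these sets cover $[1,\infty)$ and can meet only for consecutive $q$. By connectedness, each $q\le5$ occurs. With $N=60$, there are therefore attracting rhythms with $2$, $3$, $4$ and $5$ equal clusters on suitable intervals of delays. None of them exists for $\tau>\tau_2$.

## 5. Discussion

Under (A1)–(A5), the delay selects the cluster structure of the network but typically sustains no more than one circulating pulse. The reason is that rebound regenerates each pulse from its trailing edge, so the recovery of the inhibitory cell amplifies differences between gaps. Once a single pulse remains, one interval map determines all rhythms for all population sizes. Proposition 3.1 shows that simulations at long delay may still appear multistable, because surplus pulses can persist for exponentially many cycles.

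The hypotheses matter to the argument. Hypothesis (A2) prevents a cell from firing late in a period of constant input. Hypotheses (A3) and (A4) make the length of an inhibitory spike independent of the volley that triggers it. We do not treat the regime in which the $E$-cells have the longer active phase, and the parameter sets simulated for the simple model in the arXiv version of [18] violate (A4).

For positive $\epsilon$, our bounds are not uniform in $N$ or $\tau$. We show that the set of unclassified states has small probability, but not that it is null at a fixed $\epsilon$. Smooth synapses and an unsynchronized inhibitory population are also not covered.

## Appendix A. One Cell with Constant Input

We use two standard facts about planar slow–fast systems.

First, a compact piece of an outer branch that contains no knee perturbs to a locally invariant slow manifold. This manifold attracts nearby orbits at a rate $e^{-ct/\epsilon}$. The manifold and its stable fibration have any prescribed finite smoothness, jointly in the phase variables and $\epsilon\ge0$ [7].

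Second, an orbit that follows such a manifold into a nondegenerate knee, where $g\ne0$, leaves along the fast fiber through the knee with an error $O(\epsilon^{2/3})$ in $y$ [11, 15].

**Lemma A.1.** *Assume (A1) and (A2), and let $\psi^\epsilon_t$ be the flow of (1) or (2) with constant input. Suppose that the fast flow carries $p_0$ to a point of an outer branch other than a knee. Let $t_0>0$ differ from the time at which the singular orbit of $p_0$ jumps down. Then $\psi^\epsilon_t(p)$ converges in $C^1$, near $(p_0,t_0)$, to the singular flow. The crossings of $x=\theta$ correspond one-to-one to those of the singular orbit, and their times converge in $C^1$.*

*Proof.* If no knee is reached, the result follows from the first fact, together with regular perturbation on an initial interval of fast time. By (A2), the only other case is one passage through the right knee. The two facts then give uniform convergence. They also give a single downward crossing, at which $|x'|\ge c/\epsilon$.

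For the derivatives, use the coordinates $(\sqrt\epsilon\,x,y)$. The symmetric part of the Jacobian is bounded above by $(\partial_xF)_+/\epsilon+C/\sqrt\epsilon$. Outside a set of times of measure $o(1)$, the orbit is within $o(1)$ of the outer branches, where $\partial_xF\le0$. Hence $\int(\partial_xF)_+\,dt\to0$, and on bounded time intervals

$$\|D\psi^\epsilon_t\|\le e^{o(1/\epsilon)}.\tag{13}$$

Choose a horizontal section across the right branch, between the starting height and the knee. Let the orbit of $p$ meet it at time $t^*(p)$ and at the point $\zeta(p)$. By the first fact, $t^*$ converges in $C^1$ and $D\zeta=O(e^{-c/\epsilon})$.

Now differentiate $\psi^\epsilon_t(p)=\psi^\epsilon_{t-t^*(p)}(\zeta(p))$. By (13),

$$D_p\psi^\epsilon_t(p)=-\partial_t\psi^\epsilon_t(p)\,Dt^*(p)+o(1).$$

After the jump, $\partial_t\psi^\epsilon_t(p)$ converges to the slow velocity on the left branch, again by the first fact. The right side therefore converges to the derivative of the singular flow. In the same way, the derivative of the downward crossing time is $Dt^*(p)+o(1)$. ∎
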